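# Lasso Plus Random Projection and the Computational Price of Many Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Wei and Yao combine Lasso with random projection in a linear bandit algorithm, but their worst-case regret has the same order in the horizon $T$ as that of Lasso alone. We ask whether the combination can improve a rate, and find that it improves the dependence on the number of arms $K$. For coefficients in the unit $\ell_p$ ball, $1\le p\le2$, and features in the dual ball, we give a polynomial-time algorithm with regret $\tilde O(K^{1/(2p)}T^{3/4})$. The best earlier dimension-free bound that we know is $\tilde O(K^{1/2}T^{3/4})$. From $n$ uniformly random plays, our estimator selects an arm within $\tilde O(K^{1/(2p)}n^{-1/4})$ of the best. Under the planted clique conjecture, this last exponent of $K$ is optimal in polynomial time for every $p$, although exponential time attains $1/4$. For $p=1$, the same conjecture shows that the cumulative regret is also optimal in polynomial time.

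## CCS CONCEPTS

• **Theory of computation** → *Online learning theory; Problems, reductions and completeness.*

## KEYWORDS

Contextual Bandit, Lasso, Random Projection, Planted Clique

## 1 INTRODUCTION

Lasso and random projection (RP) remove the dimension from a learning problem in different geometries. Lasso suits coefficients with small $\ell_1$ norm, while RP preserves Euclidean inner products. The LRP-Bandit algorithm of Wang, Wei and Yao [20] uses both: it keeps the features selected by Lasso and projects the rest. Its worst-case regret grows as $T^{2/3}$, which Lasso with explore-then-commit already attains [12].

This suggests a question. *Is there a bandit problem in which adding RP to Lasso improves the best known rate, and can any efficient method improve it further?*

We find such problems between the two geometries, when there are many arms. Selecting among $K$ arms requires control of the largest of $K$ prediction errors. A mean-square guarantee loses a factor $\sqrt K$ at this step, but an error that is linear in the reward noise loses only $\sqrt{\log K}$. It therefore pays to move signal from Lasso, which is nonlinear, to a regression on projected features, even though this increases the mean-square error bound.

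**Main Contributions:** We give an algorithm, Split-LRP, with regret $\tilde O(K^{1/(2p)}T^{3/4})$ for $\ell_p$-bounded coefficients. It needs no sparsity, compatibility or margin condition, and solves $O(\log T)$ convex quadratic programs.

We then prove two lower bounds for all polynomial-time algorithms, assuming the planted clique conjecture. For learning from uniformly random plays, the exponent $1/(2p)$ is optimal at every $p\in[1,2]$. For cumulative regret at $p=1$, the geometry used in [20], the rate $K^{1/2}T^{3/4}$ is optimal whenever $K=T^\kappa$ with $0<\kappa<1/2$. Thus, under those norm constraints alone, neither RP nor any other efficient device improves on Lasso by a polynomial factor. Both barriers are computational, as Table 1 shows.

**Table 1: The exponent $a$ in regret $K^aT^{3/4}$ and in random-sample loss $K^an^{-1/4}$. Lower bounds assume the planted clique conjecture.**

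| Result | Time | Criterion | Exponent |
|---|---|---|---|
| SquareCB [10] | polynomial | regret | $1/2$ |
| **This paper** | | | |
| Corollary 3.3, Theorem 3.4 | polynomial | both | $1/(2p)$ |
| Proposition 3.5 | exponential | both | $1/4$ |
| Theorem 4.2 | polynomial | loss | at least $1/(2p)$ |
| Theorem 4.3 | polynomial | regret | at least $3/(2p)-1$, tight at $p=1$ |

**Related Literature:** Abe and Long [1] proved dimension-free regret bounds $O(K^{1/2}T^{3/4})$ and $\Omega(K^{1/4}T^{3/4})$ in the Euclidean case. Foster and Rakhlin [10] extended the upper bound to uniformly convex spaces and, up to logarithms, to $\ell_1$. Their result allows adversarial contexts, whereas we use stochastic arrivals as in [20]. Our main concern is $p<2$. Polynomial dependence on $K$ is also unavoidable under exact sparsity [9]. Jin [13] recently obtained $\tilde O(K^{1/4}\sqrt{dT})$ for adaptive action sets in dimension $d$, using exponential time.

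Our estimator is a version of the sparse-plus-dense *lava* estimator [8], with its dense part compressed as in [16]. The profiling step in its analysis also comes from [8]. The arm-selection rule is due to [1], and the induction over epochs adapts [17]. The new ingredients are a $K$-dependent split of the features and the use of different norms for the two parts of the error.

Our reductions follow the planted clique approach of [5] and borrow Gaussianization and Gaussian splitting from [6, 15]. The gaps for improper sparse regression in [7, 14] concern the sparsity and rest on negative-spike sparse PCA. Abernethy et al. [2] give a computational obstruction to logarithmic dependence on $K$ for general reward classes. We know of no earlier computational lower bound on the exponent of $K$ for $\ell_p$ balls.

## 2 PROBLEM STATEMENT AND PRELIMINARIES

In round $t$, the decision-maker sees a context of $K\ge2$ vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$. Contexts are i.i.d. from an unknown distribution, with arbitrary dependence among the arms. Playing $a_t$ yields
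$$y_t=f(x_{t,a_t})+\xi_t,\qquad f(x)=x^\top\beta^*,$$
where the $\xi_t$ are i.i.d., centered, 1-subgaussian and independent of the contexts. Fix $p\in[1,2]$ and let $1/p+1/q=1$.

**A.1:** $\|\beta^*\|_p\le1$, and $\|x_{t,a}\|_q\le1$ almost surely.

The first criterion is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Big[\max_a f(x_{t,a})-f(x_{t,a_t})\Big].$$
The second concerns the random samples on which [20] trains Lasso. After $n$ rounds of uniformly random play, the decision-maker outputs a selection rule. We write $\mathrm{Loss}(n)$ for its expected regret on one fresh context.

The letter $C$ denotes absolute constants. We put $\ell=\log(2dKT)$, with $T=n$ for the second criterion, and $\tilde O$ hides powers of $\ell$. Polynomial time means $\mathrm{poly}(d,K,T)$, including evaluation of the output rule. As is customary, real arithmetic and Gaussian sampling are treated as exact.

Only §4 uses the next assumption.

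**A.2 (planted clique conjecture):** Fix any $\delta\in(0,1/2)$ and let $k=\lceil N^{1/2-\delta}\rceil$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the random graph $G(3N,1/2)$ from the same graph with a clique planted on $3k$ uniformly random vertices.

## 3 SPLIT-LRP ALGORITHM

§3.1 divides the signal between Lasso and RP, §3.2 analyzes the estimator, and §3.3 bounds the regret. §3.4 gives the exponential-time benchmark.

### 3.1 Feature Splitting

The following split is in the spirit of real interpolation between $\ell_1$ and $\ell_2$. Its feature maps do not depend on $\beta^*$ or on the context distribution.

**Lemma 3.1.** *Let $J=\lceil\log_2(dK)\rceil$ and $D=Jd$. There are explicit maps $\phi,\psi$ from the unit $\ell_q$ ball to $\mathbb R^D$, with $\|\phi\|_\infty\le1$ and $\|\psi\|_2\le1$, such that every $f$ allowed by A.1 can be written as*
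$$f=\phi^\top\alpha^*+\psi^\top w^*,\qquad \|\alpha^*\|_1\le r:=2K^{1/p-1},\qquad \|w^*\|_2^2\le R^2:=2JK^{2/p-1}.$$

*Proof.* For $p=1$, take $\phi(x)=x$, padded with zeros, and $\psi=0$. For $p>1$, put $t_l=2^{-l/q}$ and define, for $j\le d$ and $1\le l\le J$,
$$\phi_{jl}(x)=\frac{x_j}{t_l}\mathbf 1\{|x_j|\le t_l\},\qquad \psi_{jl}(x)=x_jt_l^{q/2-1}\mathbf 1\{t_l<|x_j|\le t_{l-1}\}.$$
Since $q\ge2$, we have $\sum_l\psi_{jl}^2\le|x_j|^q$, so $\|\psi\|_2\le1$.

Let $b_j=|\beta_j^*|^p+1/d$, so that $\sum_jb_j\le2$. Let $l(j)$ be the least $l\ge1$ with $2^{-l}\le b_j/K$. Then $l(j)\le J$ and $2^{-l(j)}\ge b_j/(2K)$. Multiply the identity
$$x_j=t_{l(j)}\phi_{j,l(j)}(x)+\sum_{l\le l(j)}t_l^{1-q/2}\psi_{jl}(x)$$
by $\beta_j^*$ and sum over $j$ to define $\alpha^*$ and $w^*$. Hölder's inequality gives
$$\|\alpha^*\|_1=\sum_j|\beta_j^*|t_{l(j)}\le(2/K)^{1/q}\le r.$$
Finally, $1-2/q=2/p-1$ and $b_j\ge|\beta_j^*|^p$, so
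$$\|w^*\|_2^2\le J\sum_j|\beta_j^*|^2(2K/b_j)^{2/p-1}\le2JK^{2/p-1}\sum_j|\beta_j^*|^p\le R^2.\qquad\square$$

For $p>1$, the share of the signal left to Lasso shrinks as $K$ grows.

### 3.2 Random Projection and Joint Estimation

Suppose $x_1,\dots,x_n$, with $n\le T$, are i.i.d. from a distribution $\nu$ on the unit $\ell_q$ ball, and $y_i=f(x_i)+\xi_i$. Set
$$\varepsilon=K^{1/(2p)}n^{-1/4},\qquad \lambda=\varepsilon^{-2},\qquad m=\lceil n\varepsilon^2\rceil.$$
If $\varepsilon>1$, return $\hat f=0$. Otherwise draw $P\in\mathbb R^{m\times D}$ with independent $N(0,1/m)$ entries. Let $z(x)=P\psi(x)$ if this vector has norm at most 2, and $z(x)=0$ otherwise. Solve
$$(\hat\alpha,\hat\theta)\in\arg\min_{\|\alpha\|_1\le r,\ \theta\in\mathbb R^m}\ \sum_{i\le n}\big(y_i-\phi(x_i)^\top\alpha-z(x_i)^\top\theta\big)^2+\lambda\|\theta\|_2^2.\tag{1}$$
The estimate $\hat f$ is $\phi^\top\hat\alpha+z^\top\hat\theta$, clipped to $[-1,1]$.

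**Theorem 3.2.** *Let $\eta(n)=C_0\ell^3K^{1/(2p)}n^{-1/4}$ for a sufficiently large absolute constant $C_0$. There are random nonnegative functions $W,B$ with $|\hat f-f|\le W+B$ such that, for any fixed $x'_1,\dots,x'_K$ in the unit $\ell_q$ ball,*
$$\mathbb E\max_aW(x'_a)\le\eta(n),\qquad \mathbb E\int B^2\,d\nu\le\frac{\eta(n)^2}{K}.$$

*Proof.* If $\varepsilon>1$, take $W=1$ and $B=0$. Assume now that $\varepsilon\le1$. Our parameter choices give
$$\frac{R^2}{m}\le\frac{\lambda R^2}{n}=\frac{2J\varepsilon^2}{K},\qquad \frac r{\sqrt n}=\frac{2\varepsilon^2}{K},\qquad \frac1n\le\frac{\varepsilon^2}{K}.\tag{2}$$
Let $\Phi$ and $Z$ have rows $\phi(x_i)^\top$ and $z(x_i)^\top$.

**Step 1: The linear part of the noise.** Put
$$V=Z^\top Z+\lambda I,\qquad \theta_0=V^{-1}Z^\top\xi,\qquad W(x)=|z(x)^\top\theta_0|.$$
Given $P$ and the design, $z(x)^\top\theta_0$ is subgaussian with variance proxy
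$$z(x)^\top V^{-1}Z^\top ZV^{-1}z(x)\le\frac{\|z(x)\|_2^2}{4\lambda}\le\varepsilon^2.$$
Hence $\mathbb E\max_aW(x_a')\le\varepsilon\sqrt{2\log(2K)}$.

Define $\hat\vartheta=\hat\theta-\theta_0$, $h=\phi^\top\hat\alpha+z^\top\hat\vartheta-f$ and $B=\min\{2,|h|\}$. Since $|f|\le1$, clipping gives $|\hat f-f|\le W+B$.

**Step 2: Projection error.** Let $\theta^*=Pw^*$ and $e=\psi^\top w^*-z^\top\theta^*$. For fixed vectors $u,v$,
$$\mathbb E\big(\langle Pu,Pv\rangle-\langle u,v\rangle\big)^2\le2\|u\|_2^2\|v\|_2^2/m.$$
By Chebyshev's inequality, $\|P\psi(x)\|_2>2$ has probability at most $2/(9m)$. Thus $\mathbb E\,e(x)^2\le3R^2/m$ for every $x$. Also, $\mathbb E\|\theta^*\|_2^2\le R^2$.

**Step 3: Error on the sample.** Let $\xi'=\xi-Z\theta_0$, so that $Z^\top\xi'=\lambda\theta_0$. Substitute $\theta=\theta_0+\vartheta$ in (1). The terms coupling $\vartheta$ to the noise cancel, and up to a constant the objective becomes
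$$\sum_i\big(\phi(x_i)^\top\alpha+z(x_i)^\top\vartheta-f(x_i)\big)^2+\lambda\|\vartheta\|_2^2-2\xi'^\top\Phi\alpha.$$
Comparing the minimizer with $(\alpha,\vartheta)=(\alpha^*,\theta^*)$ yields
$$\sum_ih(x_i)^2+\lambda\|\hat\vartheta\|_2^2\le Q:=\sum_ie(x_i)^2+\lambda\|\theta^*\|_2^2+4r\|\Phi^\top\xi'\|_\infty.\tag{3}$$
The matrix $I-ZV^{-1}Z^\top$ mapping $\xi$ to $\xi'$ is a contraction. Each coordinate of $\Phi^\top\xi'$ therefore has variance proxy at most $n$, and $\mathbb E\|\Phi^\top\xi'\|_\infty\le\sqrt{2n\log(2D)}$. Step 2 and (2) now give $\mathbb EQ/n\le C\ell\varepsilon^2/K$.

**Step 4: Error under $\nu$.** Consider
$$g=h+e=\phi^\top(\hat\alpha-\alpha^*)+z^\top(\hat\vartheta-\theta^*).$$
By (3) and $\lambda\ge1$, both $\sum_ig(x_i)^2$ and $\|\hat\vartheta-\theta^*\|_2^2$ are at most $4Q$. Lemma 5.1 in the appendix, applied given $P$, shows that with probability at least $1-1/n$,
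$$\int h^2d\nu\le2\int e^2d\nu+C\ell^4\,\frac{Q+r^2}{n}.$$
On the remaining event use $B\le2$. Taking expectations and using (2), we obtain $\mathbb E\int B^2d\nu\le C\ell^5\varepsilon^2/K$. $\square$

The term $W$ is small at all $K$ arms at once. The term $B$ may concentrate on one arm, but its mean square has a factor $K$ to spare.

**Corollary 3.3.** *Selecting the arm that maximizes $\hat f$ gives $\mathrm{Loss}(n)\le4\eta(n)=\tilde O(K^{1/(2p)}n^{-1/4})$.*

*Proof.* The regret on a context is at most $2\max_aW(x_a)+2(\sum_aB(x_a)^2)^{1/2}$. Under uniform play, $\mathbb E\sum_aB(x_a)^2=K\,\mathbb E\int B^2d\nu$. Apply Theorem 3.2 and Jensen's inequality. $\square$

### 3.3 Split-LRP Algorithm

> **Split-LRP Algorithm**
>
> **Require:** $p,d,K,T$. Set $\hat f_0=0$ and $\eta_i=\eta(2^i)$.
>
> **For** epochs $i=0,1,2,\dots$:
>
> 1. In each of the next $2^i$ rounds, find $\hat a\in\arg\max_a\hat f_i(x_a)$ and the estimated gaps $\hat\Delta_i(a)=\hat f_i(x_{\hat a})-\hat f_i(x_a)$.
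> 2. Play each $a\ne\hat a$ with probability $\pi_i(a)=\dfrac{\eta_i}{K(\eta_i+\hat\Delta_i(a))}$. Play $\hat a$ with the remaining probability.
> 3. At the end of the epoch, compute $\hat f_{i+1}$ as in §3.2 from this epoch's samples.

**Theorem 3.4.** *Under A.1, Split-LRP runs in polynomial time and satisfies*
$$\mathrm{Regret}(T)\le C\ell^3K^{1/(2p)}T^{3/4}.$$

*Proof.* The running time is polynomial because (1) is a convex quadratic program with $m\le n$. Given earlier epochs, the vectors played in epoch $i-1$ are i.i.d. and independent of that epoch's noise. Theorem 3.2 therefore applies to $\hat f_i$ and supplies $W_i,B_i$.

Take an independent context with true gaps $\Delta(a)$, and put $s_i=\sum_a\pi_{i-1}(a)B_i(x_a)^2$. Every arm, including the greedy one, satisfies $1/\pi_{i-1}(a)\le K(\eta_{i-1}+\hat\Delta_{i-1}(a))/\eta_{i-1}$. Using $B_i(x_a)\le\sqrt{s_i/\pi_{i-1}(a)}$ and $\sqrt{uv}\le u/8+2v$, we get
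$$|\hat f_i(x_a)-f(x_a)|\le\frac{\hat\Delta_{i-1}(a)}8+u_i,\qquad u_i:=\max_aW_i(x_a)+\frac{\eta_{i-1}}8+\frac{2Ks_i}{\eta_{i-1}}.\tag{4}$$
Since $\eta_{i-1}=2^{1/4}\eta_i$, Theorem 3.2 gives $\mathbb Eu_i\le\frac{25}8\eta_{i-1}\le4\eta_i$.

Let $c_0=2$ and $c_i=c_{i-1}/2+4u_i$. We claim that, for all arms,
$$\hat\Delta_i(a)\le2\Delta(a)+c_i,\qquad \Delta(a)\le2\hat\Delta_i(a)+c_i.\tag{5}$$
This holds for $i=0$. If it holds for $i-1$, then (4) bounds the error at each arm by $(\Delta(a)+c_i)/4$. Comparing $a$ first with $\hat a$ and then with an optimal arm gives
$$\hat\Delta_i(a)\le\tfrac54\Delta(a)-\tfrac34\Delta(\hat a)+\tfrac12c_i,\qquad \Delta(a)\le\hat\Delta_i(a)+\tfrac14\Delta(a)+\tfrac12c_i.$$
These inequalities imply (5).

The recursion $\mathbb Ec_i\le\mathbb Ec_{i-1}/2+16\eta_i$ yields $\mathbb Ec_i\le40\eta_i$. Also, $\sum_a\pi_i(a)\hat\Delta_i(a)\le\eta_i$. By (5), each round of epoch $i$ has expected regret at most $42\eta_i$. Summing $42\cdot2^i\eta_i$ over $2^i\le T$ completes the proof. $\square$

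### 3.4 Improved Upper Bound for Unlimited Computation

The next bound serves as a benchmark for §4. It combines three known tools: the $p$-norm perceptron [11], experts indexed by lists of corrections [4, 13], and EXP4 [3].

**Proposition 3.5.** *For every $p\in[1,2]$, exponential-time algorithms attain $\mathrm{Regret}(T)=\tilde O(K^{1/4}T^{3/4})$ and $\mathrm{Loss}(n)=\tilde O(K^{1/4}n^{-1/4})$.*

*Proof.* Let $\bar q=\min\{q,2+\log d\}$. Then $\|x\|_{\bar q}\le3$, and the corresponding dual norm of $\beta^*$ is at most 1. The function $F(s)=\|s\|_{\bar q}^2/2$ satisfies
$$F(s+x)\le F(s)+x^\top\nabla F(s)+\bar q\|x\|_{\bar q}^2/2.$$

Fix $\varepsilon>0$. An expert is a list of at most $U=\lceil9\bar q/\varepsilon^2\rceil$ triples $(t,a,\sigma)$ with $\sigma=\pm1$. It starts at $s=0$. In round $t$, it adds $\sigma\varepsilon x_{t,a}/(9\bar q)$ to $s$ for each of its triples with time $t$, and then recommends an arm maximizing $x_{t,a}^\top\nabla F(s)$.

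If $\sigma x_{t,a}^\top(\beta^*-\nabla F(s))>\varepsilon$, the update decreases $F(s)-s^\top\beta^*$ by at least $\varepsilon^2/(18\bar q)$. This potential starts at 0 and is always at least $-1/2$, so at most $U$ such updates occur. For every context sequence, one of the at most $(2KT+1)^U$ experts thus has regret at most $2\varepsilon$ in every round.

Clip rewards at $\pm(1+2\sqrt{\log T})$, which changes their means by $O(1/T)$, and condition on the contexts. Run exponential weights with importance-weighted losses, and let $\mu_t$ be the induced distribution on arms. By the EXP4 analysis, the $\mu_t$ have expected regret $\tilde O(\sqrt{KTU})$ against each expert whenever the sampling distributions satisfy $\sum_a\mu_t(a)/\pi_t(a)\le K$. This holds for $\pi_t=\mu_t$ and for uniform $\pi_t$. In the latter case, output the rule of a uniformly random round. Taking $\varepsilon=(K/T)^{1/4}$ gives both bounds. $\square$

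## 4 COMPUTATIONAL LOWER BOUNDS

We turn a graph into a bandit whose good arms involve clique vertices. There are two obstacles. First, rewards must be generated without knowing the clique. We generate them from a noisy copy of $\beta^*$ built from vertex degrees. Second, a policy can use its choice among $K$ arms to measure a few vertices very often. We prevent this by hiding the graph among decoys.

### 4.1 From Graphs to Bandits

Take a graph as in A.2 and put $\tau=\log N$. Split its vertices into three fixed sets $V_1,V_2,V_3$ of size $N$, containing $k_1,k_2,k_3$ clique vertices. Let $A\in\{\pm1\}^{N\times N}$ be the signed adjacency matrix between $V_1$ and $V_2$. Let $u,v$ be the indicators of the clique in $V_1,V_2$, with $u=v=0$ if none is planted.

The instance has integer parameters $K,L,M,T$, dimension $d=MN$, and standard Gaussian noise. Choose $c^*\in[M]$ uniformly, set $A_{c^*}=A$, and let the other $A_c$ be independent uniform sign matrices. A *code* is a vector in $\{0,\pm1\}^N$ with a uniformly random support of size $L$ and independent uniform signs. Each arm independently draws $M$ independent codes and has features
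$$x=\frac{(A_1^\top g_1,\dots,A_M^\top g_M)}{\tau\sqrt L\,d^{1/q}}.$$
We replace $x$ by zero if $\|x\|_q>1$. By Hoeffding's inequality this has probability at most $2de^{-\tau^2/2}=N^{-\omega(1)}$, which we absorb into the error probabilities below.

Put $\Lambda=9Td^{-2/q}$. The coefficient vector vanishes outside block $c^*$, and on that block it equals
$$\beta_{c^*}^*=\frac{k_3\,v}{\tau\sqrt{N\Lambda}}.$$
An arm is *good* if $g_{c^*}^\top u\ge1$. Let $G_c$ be the sum of $g_cg_c^\top$ over the arms played so far. Block $c$ is *overloaded* if its operator norm satisfies
$$\|G_c\|\ge\Gamma:=\tau^2TL/N.$$

**Lemma 4.1.** *Suppose $K,M,T$ are polynomially bounded in $N$, $T\ge N^{1/p}d^{2/q}$, and $L\le k/\tau^5$. The following hold as $N\to\infty$.*

*(i) Given only the graph, one can simulate the instance against any policy in polynomial time, up to total variation $o(1)$, until a play overloads block $c^*$.*

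*(ii) If a clique is planted, then with probability $1-o(1)$ the instance satisfies A.1, has $k_1\le2k$, and has two further properties. Each round offers a good arm with probability at least $1-\exp(-KLk/(5N))$. Except with probability $N^{-\omega(1)}$ per round, the mean of each good arm exceeds that of each arm that is not good by at least*
$$\Delta:=\frac{N^{-2\delta}}{24\tau^2}\sqrt{\frac N{LT}}.$$

*(iii) For a fixed action sequence in $[K]^T$, the blocks are overloaded independently, each with probability at most $\rho:=N(e/\tau^2)^{\tau^2T/N}$.*

*Proof.* (i) Apply Lemma 5.2 to each pair in $V_3\times V_2$, sum over $V_3$, and multiply by $\sqrt{\Lambda/N}$. Conditional on $A$ and the clique, the result is within $o(1)$ in total variation of $N(\Lambda\beta_{c^*}^*,\Lambda I)$.

A uniform sign matrix has norm $(2+o(1))\sqrt N$ with probability $1-o(1)$, and planting changes the norm by $O(k)$. We may thus assume $\|A\|\le3\sqrt N$. Before overload, the Gram matrix of the played features in block $c^*$ satisfies
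$$\frac{A^\top G_{c^*}A}{\tau^2Ld^{2/q}}\prec\Lambda I.$$
Lemma 5.3 then supplies rewards with the correct law.

(ii) With probability $1-o(1)$, all $k_i$ lie in $[k/2,2k]$. Since $2k\le\sqrt N$ for large $N$,
$$\|\beta^*\|_p=\frac{k_3k_2^{1/p}d^{1/q}}{3\tau\sqrt{NT}}\le\frac{N^{1/(2p)}d^{1/q}}{\sqrt T}\le1.$$
Let $\zeta=Av/k_2-u$. Its entries vanish on the clique and are averages of $k_2$ independent signs elsewhere. Hence $\|\zeta\|_\infty\le\tau/\sqrt k$ with probability $1-o(1)$. An arm with code $g$ in block $c^*$ has mean
$$\frac{k_2k_3}{3\tau^2\sqrt{LNT}}\,(g^\top u+g^\top\zeta).$$
The leading factor is at least $2\Delta$. By Hoeffding's inequality, $|g^\top\zeta|\le\tau^2\sqrt{L/k}\le1/4$ except with probability $2e^{-\tau^2/2}$. Since $g^\top u$ is an integer, the claimed gap follows.

Because $Lk=o(N)$, the support of $g$ meets the clique exactly once with probability $(1-o(1))Lk_1/N$. The sign there is positive with probability $1/2$. Each arm is therefore good with probability at least $Lk/(5N)$, independently of the others.

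(iii) The codes selected by a fixed sequence are independent, with $\|g\|_2^2=L$ and $\mathbb Egg^\top=(L/N)I$. We use the matrix Chernoff bound [19, Theorem 1.1]. If $S$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, and $\mu=\|\mathbb ES\|$, it gives
$$\mathbb P(\|S\|\ge s\mu)\le N(e/s)^{s\mu/L}\qquad(s\ge e).$$
Take $s=\tau^2$ and $\mu=TL/N$. $\square$

### 4.2 Learning from Random Samples

**Theorem 4.2.** *Assume A.2. For every $p\in[1,2]$ and $\gamma>0$, no polynomial-time algorithm guarantees $\mathrm{Loss}(n)=\tilde O(K^{1/(2p)-\gamma}n^{-1/4})$ under A.1.*

*Proof.* Suppose one does. We may assume $\gamma<1/4$. Take
$$\delta=\gamma/10,\qquad L=M=1,\qquad K=\lceil\tau N/k\rceil,\qquad n=T=\lceil N^{1+1/q}\rceil.$$
The random actions are independent of the codes. By Lemma 4.1(i) and (iii), the whole training sample can be simulated up to total variation $o(1)$.

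Apply the learned rule to $\lceil3\log_2(3N)\rceil$ fresh contexts. Each selected arm has a code $\pm e_i$, which names a vertex $i\in V_1$. Declare "planted" exactly when these vertices are distinct and form a clique. An unplanted graph contains a clique of this size with probability $o(1)$.

In the planted case, $\Delta=N^{-1/(2q)-2\delta-o(1)}$, while the assumed loss is at most $N^{-1/(2q)+\delta/2-\gamma/2+o(1)}$. The ratio of loss to $\Delta$ is thus at most $N^{-\gamma/4+o(1)}$. A context offers a good arm with probability at least $1-N^{-1/5}$. By Markov's inequality and a union bound, all selected vertices lie in the clique with probability $1-o(1)$.

Finally, the probability that some clique vertex is offered in two of the fresh contexts is $O(\tau^2k(K/N)^2)=O(\tau^4/k)=o(1)$. The selected vertices are therefore distinct, and the test contradicts A.2. $\square$

Together with Corollary 3.3, this identifies $1/(2p)$ as the best polynomial-time exponent. By Proposition 3.5, there is a computational gap for every $p<2$.

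### 4.3 Cumulative Regret

**Theorem 4.3.** *Assume A.2.*

*(a) Let $p=1$, $\kappa\in(0,1/2)$ and $\gamma>0$. No polynomial-time policy guarantees $\mathrm{Regret}(T)=\tilde O(K^{1/2}T^{3/4-\gamma})$ on all instances satisfying A.1 with $K=\lceil T^\kappa\rceil$.*

*(b) For $p\in[1,2]$, no polynomial-time policy guarantees $\mathrm{Regret}(T)=\tilde O(K^aT^{3/4})$ under A.1 with $a<3/(2p)-1$.*

*Proof.* For $\kappa\in(0,1/2)$ and $\delta<\kappa/3$, take
$$K=\lceil N^\kappa\rceil,\qquad L=\Big\lceil\frac{10N}{kK}\Big\rceil,\qquad M=\lceil\tau N\rceil,\qquad T=\lceil N^{1/p}d^{2/q}\rceil.$$
Then $L/k=O(N^{2\delta-\kappa})$, so Lemma 4.1 applies. Moreover, $T=N^{1+3/q+o(1)}$ and
$$\Delta T=K^{1/2}T^{3/4}N^{-3/(4q)-5\delta/2+o(1)}.$$
In case (a), $T=N$, and we also require $\delta<\gamma/3$. In case (b), $1/2-a>3/(2q)$, and we choose $\kappa$ close enough to $1/2$ and $\delta$ small enough. In either case, a policy violating the theorem has regret $o(\Delta T)$.

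Simulate that policy, and declare "planted" exactly when block $c^*$ becomes overloaded. By Lemma 4.1(i), it suffices to find the probability of overload in a true run.

**Step 1: A planted graph.** Each round offers a good arm with probability at least $1-e^{-2}>0.86$. With probability $1-o(1)$, at least $0.8T$ rounds do so. Missing an offered good arm costs at least $\Delta$. By Markov's inequality, the policy therefore plays good arms in at least $T/2$ rounds with probability $1-o(1)$. On this event,
$$\|G_{c^*}\|\ge\frac{u^\top G_{c^*}u}{k_1}\ge\frac T{4k}>\frac{20\tau^2T}{kK}\ge\Gamma.$$

**Step 2: An unplanted graph.** By Lemma 4.1(iii), a union bound and $T\ge N$, the probability that *some* action sequence overloads at least $N$ blocks is at most
$$K^T(M\rho)^N\le\Big(KMN(e/\tau^2)^{\tau^2}\Big)^T=o(1).$$
Here $\beta^*=0$ and the matrices $A_c$ are i.i.d., so the entire true run, including its codes, is independent of $c^*$. Block $c^*$ is thus overloaded with probability at most $N/M+o(1)=o(1)$.

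Both error probabilities vanish, contradicting A.2. $\square$

For $\ell_1$-bounded coefficients, the SquareCB rate is therefore statistically suboptimal by at least $K^{1/4}$, up to logarithms, and yet optimal in polynomial time. In the hard instances for part (a), the arms are independent and identically distributed, and $\beta^*$ has at most $\sqrt T$ nonzero entries. Part (b) extends the computational gap in regret to all $p<6/5$.

## 5 CONCLUSION AND FUTURE WORKS

**Conclusion.** Adding RP to Lasso lowers the exponent of $K$ from $1/2$ to $1/(2p)$. Under the planted clique conjecture, this exponent is optimal for learning from random samples at every $p$, and for cumulative regret at $p=1$.

**Future works.** We have not determined the polynomial-time regret exponent for $1<p<2$. The decoys increase the $\ell_q$ norm of the features, and active selection of arms may allow a better algorithm. Also, Theorem 4.2 is proved along $n\approx K^{4-2/p}$. It rules out a better uniform exponent, but not a faster rate for other relations between $n$ and $K$.

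## APPENDIX

**Lemma 5.1.** *Let $\phi,z$ be fixed maps with $\phi\in[-1,1]^D$ and $\|z\|_2\le2$, and let $x_1,\dots,x_n$ be i.i.d. from $\nu$. With probability at least $1-1/n$, every $g=\phi^\top\alpha+z^\top\vartheta$ satisfies*
$$\int g^2d\nu\le\frac2n\sum_ig(x_i)^2+\frac{C\ell^4}{n}\big(\|\alpha\|_1^2+\|\vartheta\|_2^2\big).$$

*Proof.* Theorem 1 of [18], specialized to squared loss, implies the following. If a class is bounded by 3 and has worst-case Rademacher complexity $\mathcal R_n$, then with probability at least $1-\delta'$ all its members satisfy
$$\int g^2d\nu\le\frac2n\sum_ig(x_i)^2+C\Big(\mathcal R_n^2\log^3n+\frac{\log(1/\delta')}n\Big).$$
The class with $\|\alpha\|_1\le1$ and $\|\vartheta\|_2\le1$ is bounded by 3 and has $\mathcal R_n\le(\sqrt{2\log(2D)}+2)/\sqrt n$. Take $\delta'=1/n$ and rescale. $\square$

**Lemma 5.2** (as in [6, 15])**.** *Let $\tau=\log N$. There is a polynomial-time randomized map sending the bit 1 to $N(1/\tau,1)$ and a fair bit to $N(0,1)$, each up to total variation $N^{-\omega(1)}$.*

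*Proof.* Let $\varphi_\mu$ be the density of $N(\mu,1)$. On $[-\tau/2,\tau/2]$ we have $\varphi_{1/\tau}\le e^{1/2}\varphi_0<2\varphi_0$. Sample on this interval with density proportional to $\varphi_{1/\tau}$ for the bit 1, and to $2\varphi_0-\varphi_{1/\tau}$ for the bit 0. Both functions have mass $1\pm N^{-\omega(1)}$ there, and their average is $\varphi_0$. Rejection sampling from $\varphi_0$ succeeds within $N$ trials except with exponentially small probability. $\square$

**Lemma 5.3.** *Given $h_0\sim N(\Lambda\beta,\Lambda I)$ with $\beta$ unknown, one can answer queries $x_t$ in polynomial time with exactly the law of $x_t^\top\beta$ plus independent $N(0,1)$ noise, as long as $V_t:=\Lambda I-\sum_{s\le t}x_sx_s^\top$ is positive definite. Queries may depend on earlier answers and on randomness independent of $h_0$.*

*Proof.* We maintain a vector $h_t$ with law $N(V_t\beta,V_t)$ conditional on the history. Positivity of $V_t$ gives $s_t:=x_t^\top V_{t-1}^{-1}x_t<1$. With a fresh standard Gaussian $\zeta_t$, set
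$$y_t=x_t^\top V_{t-1}^{-1}h_{t-1}+\sqrt{1-s_t}\,\zeta_t,\qquad h_t=h_{t-1}-x_ty_t.$$
Conditional on the past and on $x_t$, these are jointly Gaussian. The answer $y_t$ has mean $x_t^\top\beta$ and variance 1, and $\mathrm{Cov}(h_{t-1},y_t)=x_t$. Hence $h_t$ has mean $V_t\beta$ and covariance $V_t$. It is uncorrelated with $y_t$ and therefore independent of it, which preserves the invariant. $\square$
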